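\documentclass[10pt,draftclsnofoot,onecolumn,a4paper]{IEEEtran}

\usepackage{amsmath}

\def\x{\boldsymbol{x}}
\def\y{\boldsymbol{y}}
\def\z{\boldsymbol{z}}
\def\a{\boldsymbol{a}}
\def\g{\boldsymbol{g}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{On the contraction of the gradient along the IRLS iteration in Non-Local Patch Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Non-Local Patch Regression denoises an image by solving an $\ell^p$ regression problem at each pixel, using iteratively reweighted least-squares (IRLS). Chaudhury proved that IRLS decreases a regularized cost, that it converges linearly from any starting point when $1 \leq p \leq 2$, and that it does so under local assumptions when $0<p<1$. We give a short proof of this theorem in which no second derivative is computed. For $1 \leq p \leq 2$, the triangle inequality shows that every step shrinks the norm of the gradient by a fixed factor. Summing a geometric series then gives the minimizer, the convergence and the rate together, with an error bound that depends only on the diameter of the data and the regularization parameter. For $0<p<1$, we need only that the Hessian be invertible at one cluster point.
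\end{abstract}

\begin{IEEEkeywords}
Non-local patch regression, iteratively reweighted least-squares, Weiszfeld algorithm, gradient contraction, majorize-minimize, linear convergence.
\end{IEEEkeywords}

\section{Introduction}

Patch-based denoising estimates a pixel from other parts of the image whose surroundings look similar. Non-Local Means \cite{BCM2005} does so by weighted averaging. To reduce the influence of badly matched patches, Chaudhury and Singer \cite{CS2012,CS2013} replaced the average by an $\ell^p$ fit, and called the method Non-Local Patch Regression. Given patches $\a_1,\ldots,\a_n \in \mathbf{R}^d$ and weights $w_1,\ldots,w_n>0$, one seeks a minimizer of $\sum_j w_j \lVert \x-\a_j \rVert^p$, where the norm is Euclidean.

The solver used in \cite{CS2013} is iteratively reweighted least-squares (IRLS). Fix $\varepsilon>0$, and put
\begin{equation*}
r_j(\x) = \big(\lVert \x-\a_j \rVert^2+\varepsilon\big)^{1/2}, \qquad
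\mu_j(\x) = w_j\, r_j(\x)^{p-2}, \qquad
M(\x) = \sum_j \mu_j(\x).
\end{equation*}
The iteration is
\begin{equation}
\label{update}
\x^{(t+1)} = T(\x^{(t)}), \qquad \text{where} \quad T(\x) = \frac{1}{M(\x)} \sum_j \mu_j(\x)\, \a_j .
\end{equation}

This is a regularized form of Weiszfeld's algorithm \cite{Weiszfeld1937}, which is surveyed in \cite{BS2015}. Convergence for regularized powers of the distance was studied by Morris \cite{Morris1981}. Linear rates for iterations of this type go back to Katz \cite{Katz1974} and to Voss and Eckhardt \cite{VE1980}; see also \cite{CM1999} for total variation restoration and \cite{YT2023} for mean shift. Chaudhury \cite{Chaudhury2013} adapted the method of \cite{VE1980} to \eqref{update}, including the non-convex range $0<p<1$. His proof extracts convergent subsequences, identifies their limits, and then obtains a rate by comparing the Hessian of the cost with that of a majorizing quadratic.

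In Section~\ref{Analysis} we give a simpler, self-contained proof of his theorem. The new step is Proposition~\ref{contraction}, which we have not seen in the literature: for $1 \leq p \leq 2$, the map $T$ contracts the norm of the gradient. This settles the convex regime on its own, without compactness, Taylor expansions, eigenvalues, or even the decrease of the cost. The remaining assertions come from one classical majorization inequality \cite{Weiszfeld1937,VE1980}, combined with the error-bound argument of Polyak \cite{Polyak1963} and of Luo and Tseng \cite{LT1993}. Both are written out in full.

\section{Convergence Analysis}
\label{Analysis}

The cost attached to \eqref{update}, and its gradient, are
\begin{equation*}
\Phi(\x) = \sum_j w_j\, r_j(\x)^p, \qquad \Phi'(\x) = p\, \g(\x), \qquad \text{where} \quad \g(\x) = \sum_j \mu_j(\x)(\x-\a_j).
\end{equation*}
We will use the constants
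\begin{equation*}
D = \max_{i,j} \lVert \a_i-\a_j \rVert, \qquad R = \sqrt{D^2+\varepsilon}, \qquad \rho = D/R < 1.
\end{equation*}
As in \cite{Chaudhury2013}, convergence is called linear if the error is $O(\theta^t)$ for some $0<\theta<1$.

\begin{theorem}
\label{main}
Let $\x^{(0)} \in \mathbf{R}^d$ be arbitrary.
\begin{enumerate}
\item If $0 \leq p \leq 2$, then $\Phi(\x^{(t+1)}) \leq \Phi(\x^{(t)})$ for every $t$. When $p>0$, the inequality is strict unless $\x^{(t)}$ is stationary.
\item If $1 \leq p \leq 2$, then $\Phi$ has a unique global minimizer $\x^\star$, and
\begin{equation}
\label{explicit}
\lVert \x^{(t)}-\x^\star \rVert \leq \frac{D}{1-\rho}\, \rho^{\,t-1} \qquad (t \geq 1).
\end{equation}
\item If $0<p<1$, then the iterates are bounded and all their cluster points are stationary. If the Hessian $\Phi''$ is invertible at some cluster point $\x^\star$, then $(\x^{(t)})$ converges linearly to $\x^\star$.
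\end{enumerate}
In part 2, and under the Hessian assumption in part 3, there is also a $\nu<1$ such that
\begin{equation}
\label{costrate}
\Phi(\x^{(t+1)})-\Phi(\x^\star) \leq \nu \big(\Phi(\x^{(t)})-\Phi(\x^\star)\big) \qquad \text{for all large } t.
\end{equation}
\end{theorem}

This contains Theorem~1 of \cite{Chaudhury2013}, together with the rates for the cost in Propositions~7 and~8 there. That paper uses two additional assumptions when $p<1$. For convergence, the iterates are assumed to stay in a (closed) ball containing just one stationary point. By part 3 they then have just one cluster point, so they converge to it. For the rate, the Hessian at the limit is assumed to be positive definite, which is a special case of our assumption.

We begin with two immediate consequences of \eqref{update}. First,
\begin{equation}
\label{mean}
\sum_j \mu_j(\x)\big(T(\x)-\a_j\big) = 0, \qquad \g(\x) = M(\x)\big(\x-T(\x)\big).
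\end{equation}
Second, $T$ takes values in the convex hull $K$ of the $\a_j$. In particular, the iterates are bounded. For $\y \in K$ we have $\lVert \y-\a_j \rVert \leq D$, and hence
\begin{equation}
\label{hull}
r_j(\y) \leq R, \qquad \lVert \y-\a_j \rVert \leq \rho\, r_j(\y).
\end{equation}
Since $p \leq 2$, we have $M \geq m := R^{p-2}\sum_j w_j$ on $K$, and $M \leq L := \varepsilon^{p/2-1}\sum_j w_j$ everywhere.

\subsection{Majorization and descent}

\begin{proposition}
\label{majorization}
For $0 \leq p \leq 2$ and all $\x,\z$,
\begin{equation}
\label{MM}
\Phi(\z)-\Phi(\x) \leq \frac{p}{2}\, M(\x) \Big( \lVert \z-T(\x) \rVert^2 - \lVert \x-T(\x) \rVert^2 \Big).
\end{equation}
\end{proposition}

The concave function $s \mapsto s^{p/2}$ lies below its tangent at $r_j(\x)^2$, so
\begin{equation*}
\Phi(\z)-\Phi(\x) \leq \frac{p}{2} \sum_j \mu_j(\x) \big( \lVert \z-\a_j \rVert^2 - \lVert \x-\a_j \rVert^2 \big).
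\end{equation*}
Expand both squares about $T(\x)$. The cross terms sum to zero by \eqref{mean}, which leaves \eqref{MM}.

Taking $\z = T(\x)$ and using \eqref{mean}, we get
\begin{equation}
\label{descent}
\Phi(\x)-\Phi(T(\x)) \geq \frac{p}{2L} \lVert \g(\x) \rVert^2 .
\end{equation}
This proves part 1. For $p>0$ it also shows that $\g(\x^{(t)}) \to 0$, since $\Phi \geq 0$. Hence every cluster point is stationary.

\subsection{Global convergence}
\label{Global}

\begin{proposition}
\label{contraction}
For $1 \leq p \leq 2$ and all $\x$,
\begin{equation*}
\lVert \g(T(\x)) \rVert \leq \rho\, \lVert \g(\x) \rVert .
\end{equation*}
\end{proposition}

Write $\y = T(\x)$. Since $0 \leq 2-p \leq 1$, the ratio $\mu_j(\y)/\mu_j(\x) = (r_j(\x)/r_j(\y))^{2-p}$ lies between $1$ and $r_j(\x)/r_j(\y)$. Therefore
\begin{equation*}
\lvert \mu_j(\y)-\mu_j(\x) \rvert
\leq \mu_j(\x)\, \frac{\lvert r_j(\x)-r_j(\y) \rvert}{r_j(\y)}
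\leq \mu_j(\x)\, \frac{\lVert \x-\y \rVert}{r_j(\y)} .
\end{equation*}
The last step is the triangle inequality, because $r_j(\x)$ is the length of $(\x-\a_j,\sqrt{\varepsilon}) \in \mathbf{R}^{d+1}$. Now \eqref{mean} and \eqref{hull} give
\begin{equation*}
\lVert \g(\y) \rVert
= \Big\lVert \sum_j \big(\mu_j(\y)-\mu_j(\x)\big)(\y-\a_j) \Big\rVert
\leq \rho\, M(\x)\, \lVert \x-\y \rVert
= \rho\, \lVert \g(\x) \rVert ,
\end{equation*}
which proves the proposition.

To deduce part 2, let $t \geq 1$. By \eqref{mean} and Proposition~\ref{contraction},
\begin{equation}
\label{length}
\sum_{s \geq t} \lVert \x^{(s+1)}-\x^{(s)} \rVert
\leq \frac{1}{m} \sum_{s \geq t} \lVert \g(\x^{(s)}) \rVert
\leq \frac{\lVert \g(\x^{(t)}) \rVert}{m(1-\rho)}
\leq \frac{\lVert \g(\x^{(1)}) \rVert}{m(1-\rho)}\, \rho^{\,t-1}.
\end{equation}
So the iterates converge to a point $\x^\star$ with $\g(\x^\star)=0$, and $\lVert \x^{(t)}-\x^\star \rVert$ is at most the left side of \eqref{length}. By \eqref{hull}, $\lVert \g(\x^{(1)}) \rVert \leq \rho R^{p-1}\sum_j w_j = mD$, and \eqref{explicit} follows.

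Finally, distinct vectors of the form $(\x-\a_j,\sqrt{\varepsilon})$ are never parallel, so the triangle inequality makes $r_j$ strictly convex. As $p \geq 1$, the same is true of $r_j^p$ and of $\Phi$. The stationary point $\x^\star$ is thus the unique global minimizer.

\subsection{Local convergence and the rate for the cost}

\begin{proposition}
\label{rate}
Let $0<p \leq 2$, and let $\x^\star$ be a cluster point of the iterates. Suppose that, for some constant $C$,
\begin{equation}
\label{EB}
\lVert \x^{(t)}-\x^\star \rVert \leq C\, \lVert \g(\x^{(t)}) \rVert \qquad \text{for all large } t.
\end{equation}
Then \eqref{costrate} holds, and $(\x^{(t)})$ converges linearly to $\x^\star$.
\end{proposition}

We may assume that $LC>1$. By part 1, the numbers $e_t = \Phi(\x^{(t)})-\Phi(\x^\star)$ are non-negative. Since $\x^\star$ is stationary, $T(\x^\star)=\x^\star$. Apply \eqref{MM} with $\x=\x^\star$, then \eqref{EB}, and then \eqref{descent}. For large $t$,
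\begin{equation*}
e_t \leq \frac{pL}{2} \lVert \x^{(t)}-\x^\star \rVert^2
\leq \frac{pLC^2}{2} \lVert \g(\x^{(t)}) \rVert^2
\leq L^2C^2 (e_t-e_{t+1}).
\end{equation*}
The outer terms give \eqref{costrate} with $\nu = 1-(LC)^{-2}$. The second term is at most $L^2C^2 e_t = O(\nu^t)$, which proves the proposition.

In the convex regime, \eqref{EB} is contained in \eqref{length}. It remains to verify \eqref{EB} in the setting of part 3. There $\g$ vanishes at $\x^\star$ and has an invertible derivative at that point. So there is a ball $B$ centered at $\x^\star$ on which $\lVert \x-\x^\star \rVert \leq C \lVert \g(\x) \rVert$, for some $C$. If $t \geq 1$ and $\x^{(t)} \in B$, then \eqref{mean} gives
\begin{equation*}
\lVert \x^{(t+1)}-\x^\star \rVert \leq (C+1/m)\, \lVert \g(\x^{(t)}) \rVert .
\end{equation*}
Since $\g(\x^{(t)}) \to 0$, the iterates cannot leave $B$ once $t$ is large. They visit $B$ infinitely often, so they eventually stay there. This gives \eqref{EB} and completes the proof of Theorem~\ref{main}.

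\section{Discussion}

The earlier proofs of a linear rate that we know rely on curvature information, in the form of a Hessian or Jacobian eigenvalue, a strong convexity constant, or a \L{}ojasiewicz inequality. Section~\ref{Global} uses instead the fact that $s^{2-p}$ lies between $1$ and $s$. It needs no prior knowledge that a minimizer exists, and applies unchanged in a Hilbert space. Estimates of the form $\lVert \g(T(\x)) \rVert \leq b \lVert \x-T(\x) \rVert$ are standard in the analysis of descent methods \cite{ABS2013}, where any finite $b$ will do. The gain here comes from being able to take $b=\rho M(\x)$, which is smaller than the inverse step size $M(\x)$.

The bound \eqref{explicit} holds from the first step, and does not involve the initialization, the weights, $n$, $d$ or $p$. It is pessimistic near $p=2$, but at $p=1$ the order $\varepsilon/D^2$ of the gap $1-\rho$ is correct. To see this, take the two points $\pm 1 \in \mathbf{R}$ with equal weights. Then $T(0)=0$ and $T'(0) = (2-p)/(1+\varepsilon)$. For $p=1$ the true asymptotic factor is $(1+\varepsilon)^{-1}$, while $\rho = (1+\varepsilon/4)^{-1/2}$.

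The same two points show that the linear rate in part 3 does require an assumption. For $0<p<1$ and $\varepsilon = 1-p$, expansion at the origin gives
\begin{equation*}
T(x) = x - \frac{(1-p)(6-p)}{3(2-p)^2}\, x^3 + O(x^5).
\end{equation*}
From a small positive start, the iterates therefore decrease to $0$ with $x^{(t+1)}/x^{(t)} \to 1$, which is not linear convergence.

On the other hand, our assumption holds whenever $\x^{(0)}$ is close enough to a local minimizer $\x^\star$ with positive definite Hessian. This is the usual capture argument \cite{Bertsekas1999}. Choose a closed ball $U$ about $\x^\star$ on which $\Phi''$ is positive definite. The neighborhoods $N_\eta = \{\x \in U : \Phi(\x)<\Phi(\x^\star)+\eta\}$ shrink to $\x^\star$ as $\eta \downarrow 0$. Since $T$ is continuous and fixes $\x^\star$, it maps $N_\eta$ into $U$ for small $\eta$, and hence into $N_\eta$ by part 1. An iteration started in $N_\eta$ thus has its cluster points in $U$, where $\x^\star$ is the only stationary point. By Theorem~\ref{main}, it converges linearly to $\x^\star$.

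\end{document}
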